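\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Multi-BMBY Mechanism Revisited:\\ A Short Proof via the Threshold Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-BMBY mechanism of Danino, Koren and Madmon reduces the number of shareholders in a private company. Their main theorem concerns risk-neutral owners with linear utilities and positive initial shares. It states that the mechanism is strategyproof, weakly group strategyproof and individually rational in expectation, as well as budget balanced and proportionality-preserving ex-post efficient. We give a short, self-contained proof of this theorem in which one argument replaces the separate case analyses for individuals and coalitions. If everyone who misreports strictly gains, then the agent who sets the price is truthful, and correcting the false bids moves nobody past her. The false bids therefore had no effect. The proof also allows ties, broken in a fixed order.
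\end{abstract}

\noindent\textbf{Keywords:} mechanism design, ownership restructuring, weak group strategyproofness

\noindent\textbf{JEL Classification:} C72, D82

\section{Introduction}

Suppose that a private company has too many shareholders and that some of them are to be bought out by the rest. Its shares have no market price, so the terms of the sale must come from the owners' own reports. Those who expect to stay would like a low price, and those who expect to leave would like a high one. Two equal partners can use the ``buy me out or I will buy you out'' (BMBY) clause, under which one names a price and the other picks a side of the trade. Even there, the first partner may profit from naming a price other than her valuation.

\citet{DKM} propose the Multi-BMBY Mechanism (MBM) for three or more owners. The bidder of a prescribed rank, called the \emph{threshold agent}, sets the price. Those above her buy, those below her sell, and a lottery decides which side she joins. Their main theorem gives five properties of this rule. The substantial ones are the two incentive properties. A false report can change the price, the set of buyers and the quantity that each buyer receives, and a coalition may contain agents on both sides of the trade.

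\subsection{Our contribution}

We prove the whole theorem, in its original model of risk-neutral owners with positive shares, using a single incentive argument. The original proof starts from the truthful profile and follows the effects of a deviation. For an individual, it considers her three possible roles and the roles she can reach by raising or lowering her bid. For a coalition, it uses a second argument, which compares the coalition's buyers and sellers before and after the deviation and splits according to how these sets change.

We start from the manipulated profile and hold its threshold agent fixed. If all who misreport strictly gain, everyone is already on the correct side of that agent, so the outcome is the truthful one. This is Lemma~\ref{lem:key}. It involves one price and one threshold agent, lists no changes of role, and does not depend on the number of deviators. The rest of the proof is read off from the definition of the mechanism, and no outside result is used.

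\section{Related Literature}

The closest work is \citet{DKM}, to whom the mechanism and the theorem are due. They observe that the threshold agent gains nothing in expectation (their Observation~1). They also note, at the start of the proof of their Lemma~4, that she cannot belong to a coalition whose members all strictly gain. We reuse both ideas and prove them again. Our checks of individual rationality, budget balance and efficiency are theirs in shorter notation. What we add is the step that finishes the incentive proof at once by comparing every agent with this truthful price setter.

Letting a bidder who does not trade set the price goes back to \citet{Vickrey}, and our lemma is a two-sided version of the familiar reasoning for his auction. \citet{McAfee} uses excluded bids to price a double auction, and \citet{SBBA} obtain exact budget balance there with a single price and a lottery. \citet{LM} study asset markets in which the bids determine who buys and who sells; \citet{DKM} credit them with the threshold-agent technique. The underlying problem of dissolving a partnership was studied by \citet{CGK}.

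There are also general routes to weak group strategyproofness. \citet{BBM} derive it from individual strategyproofness under further conditions on the rule and the domain, all of which would have to be verified first. We go in the standard, easy direction, from coalitions to individuals. Another route is obvious strategyproofness \citep{Li}, which \citet{DKM} suggest, without details, obtaining from an ascending clock. We return to this suggestion in Section~\ref{sec:discussion}. We know of no other proof of their theorem.

\section{The Model}

An asset is owned by the agents $I=\{1,\dots,n\}$, where $n>2$. Agent $i$ starts with a share $s_i>0$ and with money normalized to zero, and $\sum_i s_i=1$.\footnote{As in \citet{DKM}, every agent is an initial owner. The theorem needs this: with zero shares the mechanism may divide by zero, and efficiency fails if the agent with the strictly highest valuation owns nothing. Our proofs of the other four properties remain valid with zero shares, provided that the denominators $S_m$ in Definition~\ref{def:mbm} never vanish.}
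She has a private valuation $v_i$ for the whole asset. Her utility from a share $s_i'$ and money $x_i$ is $s_i'v_i+x_i$, and she evaluates lotteries by expected utility. The planner fixes an integer $\bar m$ with $1<\bar m<n$.

Given bids $b\in\mathbb R^n$, rank the agents from the highest bid to the lowest, breaking ties in favor of the smaller index. Let $T_m$ be the set of the first $m$ agents, and let $S_m=\sum_{i\in T_m}s_i$. The \emph{threshold agent} $t$ is the agent of rank $\bar m$.

The original model takes valuations to be nonnegative and distinct. We allow every $v\in\mathbb R^n$, so that any bid profile can also be regarded as a valuation profile.

\subsection{Definitions}

\begin{definition}\label{def:mbm}
The \emph{MBM} draws $m=\bar m$ with probability $S_{\bar m}$, and $m=\bar m-1$ otherwise. Agent $i$ then receives the share and money
\[
s_i'=\begin{cases}s_i/S_m & \text{if } i\in T_m,\\ 0 & \text{otherwise,}\end{cases}
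\qquad\qquad x_i=(s_i-s_i')\,b_t .
\]
\end{definition}

This is Definition~1 of \citet{DKM}, rewritten using $1+(1-S_m)/S_m=1/S_m$. Since $T_{\bar m}=T_{\bar m-1}\cup\{t\}$, the lottery depends on the bids only through the agent $t$, her bid, and the set $T_{\bar m-1}$ of agents ranked above her.

The \emph{adjusted utility} of agent $i$ is her expected gain over her initial position,
\[
\tilde u_i(b)=\mathbb E[s_i'v_i+x_i]-s_iv_i .
\]
The function $\tilde u_i$ involves no valuation other than $v_i$.

\begin{definition}
The mechanism has each property below if the stated condition holds for all initial shares and all valuations $v$.
\begin{enumerate}
\item \emph{Strategyproofness:} $\tilde u_i(v_i,b_{-i})\ge\tilde u_i(b)$ for all $i$ and all $b\in\mathbb R^n$.
\item \emph{Weak group strategyproofness:} there are no nonempty $J\subseteq I$ and $b\in\mathbb R^n$ such that $b_i=v_i$ for all $i\notin J$ and $\tilde u_i(b)>\tilde u_i(v)$ for all $i\in J$.
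\item \emph{Budget balance:} $\sum_i s_i'=1$ and $\sum_i x_i=0$, for all bids and both values of $m$.
\item \emph{Proportionality-preserving ex-post efficiency:} at $b=v$, for both values of $m$, we have $s_j'/s_k'=s_j/s_k$ whenever $s_j',s_k'>0$, and $v_j\le v_k$ whenever $s_j'=0<s_k'$.
\item \emph{Individual rationality:} $\tilde u_i(v)\ge0$ for all $i$.
\end{enumerate}
\end{definition}

\section{Analysis and Results}

We first record the direction of each agent's expected trade. Its size will not matter.

\begin{observation}\label{obs:sign}
Let $t$ be the threshold agent at $b$, and let $q_i=\mathbb E[s_i']-s_i$. Then
\[
\tilde u_i(b)=q_i\,(v_i-b_t),
\]
where $q_i\ge0$ for agents ranked above $t$, $q_i\le0$ for agents ranked below $t$, and $q_t=0$.
\end{observation}

\begin{proof}
The formula follows by substituting $x_i=(s_i-s_i')b_t$. For both values of $m$, an agent above $t$ ends with $s_i/S_m\ge s_i$, and an agent below $t$ ends with no share. Finally, $\mathbb E[s_t']=S_{\bar m}\cdot s_t/S_{\bar m}=s_t$.
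\end{proof}

\begin{lemma}\label{lem:ir}
For every $v\in\mathbb R^n$ and every agent $i$, we have $\tilde u_i(v)\ge0$.
\end{lemma}

\begin{proof}
At $b=v$, the factors $q_i$ and $v_i-v_t$ are both nonnegative above $t$, both nonpositive below $t$, and both zero at $t$.
\end{proof}

The next lemma is the whole incentive argument. Say that agent $i$ \emph{misreports} at $b$ if $b_i\ne v_i$.

\begin{lemma}\label{lem:key}
For all $v,b\in\mathbb R^n$ with $b\neq v$, some agent $i$ who misreports has $\tilde u_i(b)\le\tilde u_i(v)$.
\end{lemma}

\begin{proof}
Suppose not, and let $t$ be the threshold agent at $b$. By Observation~\ref{obs:sign} and Lemma~\ref{lem:ir}, every agent $i$ who misreports satisfies
\[
q_i\,(v_i-b_t)=\tilde u_i(b)>\tilde u_i(v)\ge0 .
\]
Since $q_t=0$, agent $t$ is truthful. By the signs of the $q_i$, a misreporting agent ranked above $t$ has $v_i>b_t$, and one ranked below $t$ has $v_i<b_t$. Replacing all false bids by the true valuations therefore leaves the bid of $t$ unchanged and moves nobody past her. Hence $b$ and $v$ have the same threshold agent, with the same bid and the same agents above her. They produce the same lottery, so nobody gains, a contradiction.
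\end{proof}

\begin{corollary}\label{cor:ic}
Weak group strategyproofness and strategyproofness both hold for the MBM.
\end{corollary}

\begin{proof}
If all members of a nonempty coalition strictly gain at $b$ while the other agents are truthful, then $b\ne v$ and every misreporting agent strictly gains, contrary to Lemma~\ref{lem:key}. For strategyproofness, let $b_i\ne v_i$ and apply the lemma to the valuation profile $(v_i,b_{-i})$. Only $i$ misreports, so $\tilde u_i(b)\le\tilde u_i(v_i,b_{-i})$.
\end{proof}

The two remaining properties hold separately for each outcome of the lottery.

\begin{lemma}\label{lem:accounts}
Budget balance and proportionality-preserving ex-post efficiency hold for the MBM.
\end{lemma}

\begin{proof}
We have $\sum_i s_i'=S_m/S_m=1$, and so $\sum_i x_i=(1-1)b_t=0$. The final owners are exactly the members of $T_m$, and their shares are all multiplied by $1/S_m$. At $b=v$, each of them values the asset at least as much as any agent outside $T_m$.
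\end{proof}

Lemma~\ref{lem:ir}, Corollary~\ref{cor:ic} and Lemma~\ref{lem:accounts} together prove Theorem~1 of \citet{DKM}.

\begin{theorem}
For all positive initial shares and all $1<\bar m<n$, the MBM satisfies strategyproofness, weak group strategyproofness and individual rationality, each with respect to expected utility, as well as budget balance and proportionality-preserving ex-post efficiency.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The incentive proof uses two facts about the MBM. One is Observation~\ref{obs:sign}. The other is that the outcome is determined by the threshold agent, her bid, and the set of agents above her. Any rule with these two features is individually rational, strategyproof and weakly group strategyproof by the same proof, whether or not it divides the shares proportionally.

The strictness of the gains is what forces the threshold agent to be truthful, and it cannot be dropped. As \citet{DKM} point out, when valuations are distinct she can move the price slightly in favor of one side at no expected cost to herself.

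Finally, the natural ascending clock, in which exit prices serve as bids, does not give a shorter proof through obvious strategyproofness. Obvious dominance requires that, at the point where a deviation begins, the worst outcome of truthful play be at least as good as the best outcome of deviating \citep{Li}. Take three equal owners and $\bar m=2$. Consider an agent with valuation $1$ when the clock reaches $1$ and nobody has left. If she leaves now and the others have valuations $2$ and $5$, she sells at price $2$ and gains $1/3$. If she waits until $2$ and the others have valuations $4$ and $5$, she sells at price $4$ and gains $1$. Both scenarios agree with what she has seen, so truthful exit is not obviously dominant in this game. We make no claim about other dynamic implementations, and the proof above needs none.

\begin{thebibliography}{9}

\bibitem[Barber\`a et~al.(2016)]{BBM}
S.~Barber\`a, D.~Berga, and B.~Moreno.
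Group strategy-proofness in private good economies.
\emph{American Economic Review}, 106(4):1073--1099, 2016.

\bibitem[Cramton et~al.(1987)]{CGK}
P.~Cramton, R.~Gibbons, and P.~Klemperer.
Dissolving a partnership efficiently.
\emph{Econometrica}, 55(3):615--632, 1987.

\bibitem[Danino et~al.(2023)]{DKM}
G.~Danino, M.~Koren, and O.~Madmon.
The Multi-BMBY mechanism: Proportionality-preserving and strategyproof ownership restructuring in private companies.
arXiv:2311.06780, 2023. Numbering follows the version of October 2024.

\bibitem[Li(2017)]{Li}
S.~Li.
Obviously strategy-proof mechanisms.
\emph{American Economic Review}, 107(11):3257--3287, 2017.

\bibitem[Loertscher and Marx(2020)]{LM}
S.~Loertscher and L.~M. Marx.
A dominant-strategy asset market mechanism.
\emph{Games and Economic Behavior}, 120:1--15, 2020.

\bibitem[McAfee(1992)]{McAfee}
R.~P. McAfee.
A dominant strategy double auction.
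\emph{Journal of Economic Theory}, 56(2):434--450, 1992.

\bibitem[Segal-Halevi et~al.(2016)]{SBBA}
E.~Segal-Halevi, A.~Hassidim, and Y.~Aumann.
SBBA: A strongly-budget-balanced double-auction mechanism.
arXiv:1607.05139, 2016.

\bibitem[Vickrey(1961)]{Vickrey}
W.~Vickrey.
Counterspeculation, auctions, and competitive sealed tenders.
\emph{Journal of Finance}, 16(1):8--37, 1961.

\end{thebibliography}

\end{document}
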